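# Weighted Ensembles Beyond the Implicit Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

An average of $M$ ridge estimators, each fitted on $k$ weighted or subsampled observations, can reproduce a full-data ridge estimator with squared error $O(1/M)$. This equivalence ends when $k$ falls below a threshold governed by the degrees of freedom of the target. We determine what ensembles can achieve below the threshold, over all base learners. In the proportional regime, every ridge estimator is attainable with every positive fraction $k/n$. The optimal squared error, over all data-independent weight distributions and all base learners, is $M^{-h+o(1)}$. The exponent $h$ is an explicit harmonic measure, obtained by continuing the regularization path to complex penalties. For Gaussian weights, we prove a dimension-free counterpart that holds on every finite dataset. For subsampling of arbitrary features in the unit ball, with penalty $\mu$, the optimal error is instead $\exp\{-(4+o(1))\sqrt{k\mu\log M}\}$ when $k\mu\ll\log M\ll k$ and $k\mu\log M\to\infty$. Implicit regularization can therefore be removed by ensembling, and mixing observations removes it with far smaller ensembles than selecting them.

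## 1 Introduction

A common way to use a pretrained network is to fit ridge regression to its representations. When the data do not fit on one machine, many small fits can be computed independently and averaged. Each fit sees $k$ observations, or $k$ linear combinations of observations, out of $n$.

Reducing the data in this way also regularizes the estimator. Du and Patil [1], extending [2, 3], quantify this effect when the weights are asymptotically free from the features. A subsample ridge estimator with penalty $\lambda$ is equivalent to the full-data estimator with penalty $\mu$ along the path

$$
(1-\mathrm{df}(\mu)/n)\,(1-\lambda/\mu)=1-k/n, \tag{1}
$$

where $\mathrm{df}(\mu)$ denotes the effective degrees of freedom. The extra risk of an $M$-ensemble is of order $1/M$. An ensemble of small fits can thus replace one large fit.

The path also limits how small the fits can be. It reaches $\lambda=0$ at $k=\mathrm{df}(\mu)$, and negative penalties extend it only to a critical size given in (5) below. Smaller subsamples impose more regularization than the target has. Is this a limitation of ensembles, or only of ridge base learners? If it can be overcome, how large must the ensemble be?

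We answer both questions with matching upper and lower bounds. Table 1 gives an overview.

**Table 1.** Squared error of $M$-ensembles relative to full-data ridge regression.

| Range | Features | Weights | Error | Reference |
|---|---|---|---|---|
| on the path | general | free | $O(1/M)$ | [1] |
| all $k/n$ and $\mu$ | given spectrum | best possible | $M^{-h+o(1)}$, optimal | Theorem 1 |
| $\mathrm{df}(\kappa)\le k/10$, $\mu\le\kappa$, $\log M\le k$ | arbitrary | Gaussian | $O(M^{-c\sqrt{\mu/\kappa}})$ | Theorem 4 |
| $k\mu\ll\log M\ll k$, $k\mu\log M\to\infty$ | unit ball | subsampling | $e^{-(4+o(1))\sqrt{k\mu\log M}}$, optimal | Theorem 5 |

### 1.1 Summary of results and paper outline

- *Optimal ensemble exponent.* In Section 3, we find the best rate in $M$ for every subsample fraction, every penalty and a general limiting spectrum (Theorem 1). The lower bound permits nonlinear and randomized learners that know the spectrum. We evaluate the exponent for isotropic features (Proposition 2) and construct learners that attain it (Proposition 3).

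- *Finite-sample guarantees.* In Section 4.1, we obtain a polynomial rate on every dataset using Gaussian weights (Theorem 4). The exponent is the square root of the ratio between the target and implicit penalties, up to a constant, and this is optimal.

- *Subsampling without freeness.* In Section 4.2, we find the minimax error of subsample ensembles, including the constant in the exponent (Theorem 5). It decays more slowly than any power of $M$.

### 1.2 Related literature

*Resampling and weighting.* The closest work is [1], which builds on the free sketching equivalences in [4, 5]. Ensembles of regularized M-estimators are analyzed in [6], and the variance reduction from subagging in [7]. The works [1–6] describe prescribed families of base learners, whereas we optimize over all of them.

*Distributed averaging.* Averaging local ridge fits is effective when the local samples are large [8]. With small local samples it generally loses efficiency, even after rescaling [9]. A lower bound for averaging local empirical minimizers appears in [10]. Adjusting the local penalty removes the bias of sketches larger than the effective dimension [11, 12]. We know of no earlier determination of the optimal rate below that size.

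*Polynomial methods and analytic continuation.* Kong and Valiant [13] combine polynomial approximation with unbiased moment estimates to estimate explained variance from few samples. Theorem 4 uses this idea for the whole coefficient vector. Complex-analytic interpolation bounds are used for statistical inverse problems in [14], and for extrapolating ridge curves in [15]. Free decompression [16] reverses the effect of subsampling on eigenvalue distributions. These works estimate scalars or distributions from a single sample. Our problem is to reproduce an estimator by averaging.

## 2 Preliminaries

Fix a feature matrix $\Phi\in\mathbb R^{n\times p}$ with rows $\phi_i$, a response $y\in\mathbb R^n$ and a penalty $\mu>0$. Put $\Sigma=\Phi^\top\Phi/n$ and $G=\Phi\Phi^\top/n$, and define

$$
\hat\beta_\mu=(\Sigma+\mu I)^{-1}\Phi^\top y/n,\qquad
\mathrm{df}(\mu)=\operatorname{tr}[\Sigma(\Sigma+\mu I)^{-1}],\qquad
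\|b\|_\mu^2=b^*(\Sigma+\mu I)b .
$$

The quantity $\|\beta-\hat\beta_\mu\|_\mu^2$ is the excess value of the ridge objective at $\beta$. Note that $\|\hat\beta_\mu\|_\mu^2\le\|y\|^2/n$.

A *scheme of size $k$* consists of a random weight matrix $W\in\mathbb R^{k\times n}$, independent of the data, and a base learner. The base learner is any measurable, possibly randomized map
$$(W,W\Phi,Wy)\mapsto\beta_W\in\mathbb R^p.$$
*Subsampling weights* are $k$ distinct rows of $I_n$ chosen uniformly. *Haar weights* are $k$ rows of a uniformly random orthogonal matrix. *Gaussian weights* have independent $N(0,1/n)$ entries.

The ensemble $\bar\beta_M$ averages $M$ independent copies of $\beta_W$, with the data held fixed. Let $\mathrm{Err}_M(\Phi)$ be the smallest $\varepsilon^2$ such that, for all $y$,

$$
\mathbb E\|\bar\beta_M-\hat\beta_\mu\|_\mu^2
=\|\mathbb E\beta_W-\hat\beta_\mu\|_\mu^2+\frac1M\mathbb E\|\beta_W-\mathbb E\beta_W\|_\mu^2
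\le\varepsilon^2\,\frac{\|y\|^2}{n}. \tag{2}
$$

This criterion also controls prediction. If test features have second moment $\Sigma_0$, the square roots of the two prediction risks differ by at most $(\|\Sigma_0\|/\mu)^{1/2}\|\bar\beta_M-\hat\beta_\mu\|_\mu$.

Section 3 uses the following condition, which places no restriction on eigenvectors.

**Assumption A** (Spectral structure). As $n\to\infty$, $k/n\to q\in(0,1)$ and the spectral distribution of $G$ converges to a law $\nu$. Apart from a possible atom at zero, $\nu$ has a density. The density vanishes outside a finite union $K\subset[0,\infty)$ of nondegenerate compact intervals and is positive almost everywhere on $K$. All eigenvalues of $G$ are within $o(1)$ of $\operatorname{supp}\nu$, and $\operatorname{rank}(G)/n\to1-\nu(\{0\})$.

## 3 Ensembles beyond the paths

We first continue the path to complex penalties. Define

$$
m(\zeta)=\int\frac{\nu(ds)}{s-\zeta},\qquad z(\zeta)=\zeta+\frac{1-q}{m(\zeta)} . \tag{3}
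$$

In the limit, (1) reads $-\lambda=z(-\mu)$. Let $v(x)=\inf\{t>0:\operatorname{Im}z(x+it)>0\}$, and set
$$D=\{x+it:|t|<v(x)\}.$$
This bounded open set consists of the negatives of the complex penalties that the path misses. For $\zeta\notin\operatorname{supp}\nu$,

$$
\zeta\in D\iff |m(\zeta)|^2<(1-q)\int\frac{\nu(ds)}{|s-\zeta|^2}. \tag{4}
$$

In particular, $-\mu\in D$ exactly when

$$
q<q_c(\mu):=\frac{d_2-d_1^2}{1-2d_1+d_2},\qquad d_j=\int\Big(\frac{s}{s+\mu}\Big)^j\nu(ds). \tag{5}
$$

For $q<q_c$, equation (1) still returns a number $\lambda$. However, it lies on the branch where $\lambda$ decreases with $\mu$, and the equivalence does not hold there.

Start a planar Brownian motion at $-\mu$. Let $T_D$ be its exit time from $D$, and let $T_K$ be its hitting time of $K$. The *ensemble exponent* is

$$
h=h(\nu,q,\mu)=\mathbb P(T_D<T_K). \tag{6}
$$

Finally, let $\mathcal E_n(M)$ be the infimum, over all schemes of size $k$, of $\sup_{\Phi'}\mathrm{Err}_M(\Phi')$. The supremum runs over the $n\times p$ matrices with the same singular values as $\Phi$.

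**Theorem 1** (Optimal ensemble exponent). *Under Assumption A, for every $\mu>0$ and $\delta>0$ there is a constant $C$ such that, for all $M\ge1$,*

$$
C^{-1}M^{-h-\delta}\le\liminf_{n\to\infty}\mathcal E_n(M)\le\limsup_{n\to\infty}\mathcal E_n(M)\le C\,M^{-h+\delta}.
$$

*The upper bound is attained by Haar weights and a learner*

$$
\beta_W=\Phi^\top W^\top f(WGW^\top)\,Wy/n, \tag{7}
$$

*where the polynomial $f$ depends only on $\nu,q,\mu,\delta$ and $M$.*

The end of the path therefore does not mark a loss of consistency, since $h$ is always positive. It marks the point where the rate $1/M$ can give way to a slower power of $M$. No choice of weights or learner improves that power.

### 3.1 Examples of spectra

**Proposition 2** (Values of the exponent).

1. *Always $h>0$, and $h=1$ if $q\ge q_c(\mu)$. If $\min K=\min\operatorname{supp}\nu$ and $q<q_c(\mu)$, then $h<1$.*
2. *If $\Phi$ has independent standard Gaussian entries and $p/n\to\gamma\in(0,\infty)$, then*

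$$
h=\min\left\{1,\ \frac{2}{\log(1/q)}\operatorname{arccosh}\frac{1+\gamma+\mu}{2\sqrt\gamma}\right\}. \tag{8}
$$

For $k<p<n$, the exponent (8) tends to $\log(n/p)/\log(n/k)$ as $\mu\downarrow0$. For example, take $n=100p$ and a small penalty. Fits on $p/10$ weighted observations then reproduce the full estimator with exponent about $2/3$, although each sees ten times fewer observations than parameters.

### 3.2 Optimal base learners

The upper bound comes from mixing ridge estimators with complex penalties $-z(\zeta)$.

**Proposition 3** (Every polynomial filter is an ensemble mean). *Under Assumption A, let $U$ be a bounded open neighborhood of $\overline D\cup\operatorname{supp}\nu$. There is a constant $C_U$ with the following property. For every real polynomial $u$, the integral over a large circle*

$$
f(x)=\frac1{2\pi i}\oint\frac{u(\zeta)}{z(\zeta)-x}\,d\zeta \tag{9}
$$

*defines a real polynomial. With Haar weights, the learner (7) satisfies, uniformly over $\|y\|^2\le n$,*

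$$
\|\mathbb E\beta_W-\Phi^\top u(G)y/n\|_\mu\to0,\qquad
\mathbb E\|\beta_W\|_\mu^2\le C_U\sup_U|u|^2+o(1).
$$

The difficulty for ridge regression is that its filter $1/(s+\mu)$ may have its pole inside $D$. Gradient flow stopped at time $t$ has the entire filter $(1-e^{-ts})/s$. Applying Proposition 3 to its Taylor polynomials reproduces it with limiting error $O(1/M)$, for every fixed $t$ and every $q>0$.

Proposition 3 and the upper bound in Theorem 1 also hold for subsampling on any sequence of features satisfying the resolvent equivalence of [1]. See the remark after Lemma 7.

## 4 Finite-sample trade-offs for general features

We now drop Assumption A. The two classes of weights considered in [1], non-diagonal and diagonal, then behave differently.

### 4.1 Non-diagonal weights

**Theorem 4** (Gaussian weights on arbitrary data). *There are absolute constants $c,C>0$ with the following property. For all $k,M$ and $0<\mu\le\kappa$, there is a base learner, depending only on these four numbers, such that Gaussian weights give*

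$$
\mathrm{Err}_M(\Phi)\le C\exp\Big\{-c\sqrt{\mu/\kappa}\,\min(k,\log M)\Big\}
$$

*for every $\Phi$ with $\mathrm{df}(\kappa)\le k/10$.*

By (1), the solution of $\mathrm{df}(\kappa)=k/10$ is the implicit penalty of a ridgeless fit of size $k/10$. Lowering that penalty by a factor $r$ thus costs $\log M=O(\sqrt r\log(1/\varepsilon))$, as long as this is at most $k$.

The square root is optimal. Take $\gamma=1$, $q=1/2$ and $\kappa=21$ in Proposition 2. The condition on $\mathrm{df}(\kappa)$ holds for large $n$, and (8) gives $h\le3\sqrt\mu$.

### 4.2 Subsampling

Let $\mathcal S=\mathcal S(n,k,M,\mu)$ be the infimum, over all base learners with subsampling weights, of $\sup_\Phi\mathrm{Err}_M(\Phi)$. The supremum runs over all $p$ and all $\Phi$ with $\max_i\|\phi_i\|\le1$.

**Theorem 5** (Minimax error of subsample ensembles). *Consider any sequence of parameters with $M\ge2$, $0<\mu\le1$, $k\mu=o(\log M)$, $\log M=o(k)$ and $n\ge5(k+1)^2/\mu$. Then $\mathcal S\to0$ if and only if $k\mu\log M\to\infty$. In that case,*

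$$
\mathcal S=\exp\Big\{-(4+o(1))\sqrt{k\mu\log M}\Big\}.
$$

*The upper bound holds for every $n\ge k$.*

The optimal learner makes one stochastic gradient pass over its subsample, with a random complex step size. It uses $O(kp)$ arithmetic operations and needs no knowledge of the spectrum.

To compare the two theorems, let $k=1/(t\mu)$ with $t\ge1$. Since $\operatorname{tr}\Sigma\le1$, Theorem 4 applies with $\kappa=10/k$. In the range $\log M=o(k)$, a small squared error $\varepsilon^2$ costs

$$
\log M\sim\tfrac14\,t\log^2(1/\varepsilon)\ \text{ with subsampling},\qquad
\log M=O\big(\sqrt t\,\log(1/\varepsilon)\big)\ \text{ with Gaussian weights}.
$$

The lower bound in Theorem 5 uses a single feature, for which $\mathrm{df}(\mu)\le1$. Without freeness, degrees of freedom therefore do not determine the required subsample size.

## 5 Limitations and outlook

The lower bounds concern averages of independent members with data-independent weights. They do not cover coordinated subsamples, nonlinear aggregation or several rounds of communication. The upper bounds save memory per member, but they need not save total computation.

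In Theorem 1, the limit $n\to\infty$ is taken before $M\to\infty$, and the optimal learner uses $\nu$. Theorem 4 avoids both restrictions, but its exponent is optimal only in the worst case and up to a constant. We leave open whether $h$ can be attained without knowing $\nu$, and what replaces it for nonquadratic losses.

## References

[1] J.-H. Du and P. Patil. Implicit regularization paths of weighted neural representations. arXiv:2408.15784, 2024.

[2] P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. *NeurIPS*, 2023.

[3] D. LeJeune, H. Javadi and R. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

[4] D. LeJeune, P. Patil, H. Javadi, R. Baraniuk and R. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.*, 2024.

[5] P. Patil and D. LeJeune. Asymptotically free sketched ridge ensembles: risks, cross-validation, and tuning. *ICLR*, 2024.

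[6] T. Koriyama, P. Patil, J.-H. Du, K. Tan and P. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

[7] Y. Su, M. Ye, Y. Wang, J. Guo and Y. Liu. Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469.

[8] Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression. *JMLR*, 2015.

[9] E. Dobriban and Y. Sheng. WONDER: weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.

[10] O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

[11] M. Dereziński, B. Bartan, M. Pilanci and M. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.

[12] E. Romanov, F. Zhang and M. Pilanci. Newton meets Marchenko–Pastur. *ICLR*, 2025.

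[13] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[14] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[15] How much is left to learn? Predicting model accuracy beyond the learning curve. arXiv:2612.50236.

[16] S. Ameli, C. van der Heide, L. Hodgkinson and M. Mahoney. Spectral estimation with free decompression. arXiv:2506.11994.

[17] A. Nica and R. Speicher. On the multiplication of free $N$-tuples of noncommutative random variables. *Amer. J. Math.*, 1996.

[18] S. Belinschi and H. Bercovici. Atoms and regularity for measures in a partially defined free convolution semigroup. *Math. Z.*, 2004.

[19] H.-W. Huang. Supports of measures in a free additive convolution semigroup. *IMRN*, 2015.

[20] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.

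[21] T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.*, 1987.

[22] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[23] NIST Digital Library of Mathematical Functions, equation 18.14.8.

[24] A. Atanasov, B. Bordelon, J. Zavatone-Veth, C. Paquette and C. Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. Preprint, 2025.

[25] G. Cipolloni, L. Erdős and D. Schröder. Eigenstate thermalization hypothesis for Wigner matrices. *Comm. Math. Phys.*, 2021.

[26] J. Ortega-Cerdà, M. Ounaïes and K. Seip. The Sidon constant for homogeneous polynomials. Preprint, 2009.

# Appendix

**Organization.** Appendix A states the external results that we use. Appendix B proves the results of Section 3 and ends with three technical lemmas. Appendix C proves the results of Section 4.

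**Notation.** Matrix norms are operator norms unless marked otherwise. We write $\overline{\operatorname{tr}}$ for $n^{-1}\operatorname{tr}$ and for its limiting state, and $(a)_j=a(a-1)\cdots(a-j+1)$. Constants in Appendix B may depend on $\nu,q,\mu$, but not on $M$. Constants in Appendix C are absolute.

## A Technical background

### A.1 Free compression

For Haar weights, $G$ and $\Pi=W^\top W$ are asymptotically free [20]. We use the same letters for the limiting operators. Let $\rho$ be the spectral measure of $\Pi G\Pi$ on the range of $\Pi$, with total mass $q$. After normalization and dilation, it is the free convolution power $\nu^{\boxplus1/q}$ [17]. We use the following facts [18, 19].

- The function $v$ is continuous with compact support. The map $z$ sends $\{x+it:t>v(x)\}$ conformally onto the upper half-plane. Its inverse $\omega$ extends continuously to $\mathbb R$, where it takes values on the graph of $v$.
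- The measure $\rho$ has no singular continuous part, and $\rho(\{s\})=(\nu(\{s\})-1+q)_+$ for every $s$.

Extend $\omega$ to the lower half-plane by reflection. The Stieltjes transform of $\rho$ is $m\circ\omega$; see Lemma 6.

The Nevanlinna representation gives $-1/m(\zeta)=\zeta-\int s\,d\nu+\int(s-\zeta)^{-1}\sigma(ds)$. Here $\sigma$ is a finite positive measure on the convex hull of $\operatorname{supp}\nu$. Taking imaginary parts in (3) yields (4), as well as

$$
D=\Big\{\zeta:\int|s-\zeta|^{-2}\sigma(ds)>q/(1-q)\Big\}. \tag{10}
$$

Put $O=\{x\in\mathbb R:\operatorname{Im}\omega(x)>0\}$ and $N_j(x)=\int s^j|s-\omega(x)|^{-2}\nu(ds)$. On $O$, write $\omega=\omega(x)$ and $m=m(\omega)$. Take imaginary parts in $x=\omega+(1-q)/m$ and in $xm=\omega m+1-q$. Together with Stieltjes inversion, this gives

$$
|m|^2=(1-q)N_0,\qquad N_1=xN_0,\qquad \frac{d\rho}{dx}=\frac{N_0\operatorname{Im}\omega}{\pi}. \tag{11}
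$$

In particular, $O\subset(0,\infty)$.

At $x+i\eta$ we have $\operatorname{Im}\omega=\eta+(1-q)\operatorname{Im}m/|m|^2$. Hence almost every point where $\rho$ has positive density belongs to $O$. Since $\rho$ can have an atom only at zero,

$$
\rho(O)=\min\{q,1-\nu(\{0\})\}. \tag{12}
$$

### A.2 Complex analysis

We use the one-point Ohsawa–Takegoshi theorem [21]. Let $U\subset\mathbb C$ be bounded and open, let $\varphi$ be continuous and subharmonic on $U$, and let $\zeta_0\in U$. Then there is a holomorphic function $F$ on $U$ with

$$
F(\zeta_0)=1,\qquad\int_U|F|^2e^{-\varphi}\le Ce^{-\varphi(\zeta_0)},
$$

where $C$ depends only on the diameter of $U$.

We also use three classical properties of planar Brownian motion. It does not hit a given point at a positive time. Started at an endpoint of a segment, it hits the segment at arbitrarily small positive times. Started outside $K$, its hitting distribution on $K$ is absolutely continuous with respect to length.

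The boundary of each component of $D$ meets $\mathbb R$ in only two points. Therefore $\mathbb P(T_D=T_K)=0$.

## B Proofs in Section 3

### B.1 Proof of Theorem 1: upper bound

Let $E=\overline D\cup\operatorname{supp}\nu\cup\{-\mu\}$, and let $E_r$ be its open $r$-neighborhood. For $\zeta\in E_r$, let $\varphi_r(\zeta)$ be the probability that Brownian motion from $\zeta$ leaves $E_r$ before hitting $K$. This function is continuous, takes values in $[0,1]$, vanishes on $K$, and is harmonic elsewhere. It is therefore subharmonic.

The position of the motion at time $T_D$ is the endpoint of an open vertical ray outside $E$. On $\{T_D<T_K\}$, the motion consequently enters $\mathbb C\setminus E$ before hitting $K$. Thus $\varphi_r(-\mu)\uparrow h$ as $r\downarrow0$. Fix $r$ such that $h':=\varphi_r(-\mu)\ge h-\delta/2$.

Apply the Ohsawa–Takegoshi theorem on $E_r$ with $\varphi=(\log M)\varphi_r$ and $\zeta_0=-\mu$. We have $\varphi_r\le1$ everywhere, and $\varphi_r\le\delta/2$ near $K$. The mean value inequality gives

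$$
|F|^2\le CM^{-h+\delta}\ \text{ on }K,\qquad |F|^2\le CM^{1-h'}\ \text{ on }E_{3r/4}.
$$

Since $F(-\mu)=1$, the function $(1-F(\zeta))/(\zeta+\mu)$ is holomorphic on $E_r$. By the maximum principle near $-\mu$, its squared modulus is at most $CM^{1-h'}$ on $\overline{E_{r/2}}$.

Every nonempty vertical section of $\overline{E_{r/2}}$ is an interval symmetric about $\mathbb R$, so this set has connected complement. By Runge's theorem, followed by taking real parts of the coefficients, there is a real polynomial $u$ with

$$
\sup_{s\in K}|1-(s+\mu)u(s)|^2\le CM^{-h+\delta},\qquad \sup_{E_{r/2}}|u|^2\le CM^{1-h'}.
$$

Apply Proposition 3 with $U=E_{r/2}$. The limiting squared bias in (2), relative to $\|y\|^2/n$, is at most

$$
\sup_{s\in\operatorname{supp}\nu}\frac{s}{s+\mu}\,|1-(s+\mu)u(s)|^2\le CM^{-h+\delta}.
$$

The limiting variance term is at most $CM^{-h'}$. By orthogonal invariance, these bounds hold for all matrices with the given singular values. ∎

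### B.2 Proof of Theorem 1: lower bound

We show that the mean of any learner induces a filter that is holomorphic in $D$, and then bound how well such a filter can approximate $1/(s+\mu)$.

Fix $M$ and put $\varepsilon^2=\liminf_n\mathcal E_n(M)\le1$. Along a subsequence, choose schemes whose worst-case errors tend to $\varepsilon^2$. Randomize the data by multiplying $\Phi$ on both sides by independent Haar orthogonal matrices. Independently, draw $y\sim N(0,I_n)$.

We may assume that $W$ has orthonormal rows. Indeed, replace it by an orthonormal basis of a $k$-dimensional space containing its rows, and treat the original matrix as auxiliary randomness. The learner loses no information.

*Step 1: size of one member.* By (2), $\limsup\mathbb E\|\beta_W-\hat\beta_\mu\|_\mu^2\le M\varepsilon^2$. Given $W$, the vector $(I-\Pi)y$ is centered and independent of $(\Phi,Wy)$. Hence

$$
\mathbb E\|\beta_W-\hat\beta_\mu\|^2\ge\mathbb E\|\Phi^\top(G+\mu I)^{-1}(I-\Pi)y/n\|^2\to(1-q)\int\frac{s\,\nu(ds)}{(s+\mu)^2}>0.
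$$

It follows that

$$
M\varepsilon^2\ge c,\qquad \limsup\mathbb E\|\beta_W\|^2\le A^2:=CM\varepsilon^2. \tag{13}
$$

This proves the lower bound when $-\mu\notin D$, since then $h=1$. From now on, assume $-\mu\in D$.

*Step 2: information available to one member.* For a real polynomial $\psi$, define the test vector $t_\psi=\Phi^\top\psi(G)y/n$. Condition on $W$ and on the auxiliary randomness. Write the singular value decomposition
$$Z=W\Phi/\sqrt n=\sum_{x_i>0}\sqrt{x_i}\,a_ic_i^\top.$$
Then

$$
\mathbb E[t_\psi\mid Z,Wy]=R\,Wy/\sqrt n,\qquad R=\mathbb E[\Phi^\top\psi(G)W^\top/\sqrt n\mid Z].
$$

For orthogonal $O_1,O_2$, the map $\Phi\mapsto(W^\top O_1W+I-\Pi)\Phi O_2^\top$ preserves the law of $\Phi$ and sends $Z$ to $O_1ZO_2^\top$. The conditional law given $Z$ is thus invariant under the stabilizer of $Z$. In particular, $O_2RO_1^\top=R$ whenever $O_1ZO_2^\top=Z$.

The stabilizer contains the joint sign change of each pair $(a_i,c_i)$, and the sign change of either null space of $Z$. Therefore $R$ is a linear combination of the matrices $c_ia_i^\top$. Put $B=G\psi(G)$ and $B_{ij}=a_i^\top WBW^\top a_j$. The coefficient of $c_ia_i^\top$ is $\mathbb E[B_{ii}\mid Z]/\sqrt{x_i}$.

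Cauchy–Schwarz, Jensen's inequality and Lemma 8 now give

$$
\limsup|\mathbb E\langle\beta_W,t_\psi\rangle|^2\le A^2\limsup\,\mathbb E\frac1n\sum_{x_i>0}\frac{B_{ii}^2}{x_i}\le A^2\int_O\frac{b_\psi(x)^2}{x}\rho(dx), \tag{14}
$$

where

$$
b_\psi(x)=\frac1{N_0(x)}\int\frac{s\psi(s)}{|s-\omega(x)|^2}\,\nu(ds).
$$

*Step 3: the holomorphic filter.* Pass to a further subsequence on which $\Lambda(\psi)=\lim\mathbb E\langle\beta_W,t_\psi\rangle$ exists for all monomials, and hence for all polynomials. By (14) and the Riesz representation theorem, there is a function $f$ with

$$
\Lambda(\psi)=\int_Of\,b_\psi\,d\rho,\qquad\int_Oxf(x)^2\rho(dx)\le A^2.
$$

Since $N_1=xN_0$, Fubini's theorem applies and gives $\Lambda(\psi)=\int s\psi(s)u(s)\nu(ds)$, where

$$
u(\zeta)=\int_O\frac{xf(x)\,\rho(dx)}{N_1(x)\,(\zeta-\omega(x))(\zeta-\overline{\omega(x)})}.
$$

For $x\in O$, the point $\omega(x)$ lies on the bounded set $\partial D$, so $N_1(x)\ge c$. Thus $u$ is holomorphic in $D$, with

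$$
|u(\zeta)|\le CA/\operatorname{dist}(\zeta,\partial D)^2. \tag{15}
$$

We also have $\mathbb E\|t_\psi\|^2\to\int s\psi^2d\nu$ and $\mathbb E\langle\hat\beta_\mu,t_\psi\rangle\to\int s\psi/(s+\mu)\,d\nu$. Since $t_\psi$ depends only on the data, the bias bound in (2) implies

$$
\Big|\int s\psi(s)\Big(u(s)-\frac1{s+\mu}\Big)\nu(ds)\Big|^2\le\frac{\varepsilon^2}{\mu}\int s\psi(s)^2\nu(ds).
$$

Set $F(\zeta)=1-(\zeta+\mu)u(\zeta)$. By density of polynomials, together with (13) and (15),

$$
F(-\mu)=1,\qquad\int s|F(s)|^2\nu(ds)\le C\varepsilon^2,\qquad |F|\le C_r\sqrt M\,\varepsilon\ \text{ on }\overline{D_r}. \tag{16}
$$

Here $D_r=\{\zeta\in D:\operatorname{dist}(\zeta,\partial D)>r\}$, and we take $C_r\ge1$.

*Step 4: harmonic measure.* Choose $r$ so that Brownian motion from $-\mu$ hits $K$ before leaving $D_r$ with probability at least $1-h-\delta/2$, and so that $-\mu\in D_r$. Let $\xi$ be its position when it first hits $K$ or leaves $D_r$.

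The hitting distribution on $K$ is absolutely continuous with respect to length, and hence with respect to $s\,\nu(ds)$. By (16), the set $\{|F|>H\varepsilon\}$ has measure at most $C/H^2$ under $s\,\nu(ds)$. We can therefore choose $H\ge1$, independently of $M$, such that $\mathbb P(|F(\xi)|>H\varepsilon)\le h+\delta$.

Since $\log|F|$ is subharmonic,

$$
0=\log|F(-\mu)|\le\mathbb E\log|F(\xi)|\le\log\varepsilon+\log H+(h+\delta)\log(C_r\sqrt M).
$$

Rearranging gives $\varepsilon^2\ge C^{-1}M^{-h-\delta}$. ∎

### B.3 Proof of Proposition 2

If $q\ge q_c$, then $T_D=0$ and $h=1$. Otherwise, the ray $(-\infty,-\mu]$ leaves $D$ while staying at positive distance from $K$. Brownian motion follows a thin tube around a bounded part of this ray with positive probability, so $h>0$.

The integral in (10) increases as $\zeta$ moves along the real axis from $-\mu$ to $\min\operatorname{supp}\nu$. If $-\mu\in D$ and $\min K=\min\operatorname{supp}\nu$, the open set $D$ therefore contains $[-\mu,\min K]$. This gives $h<1$.

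For Gaussian entries, Assumption A holds almost surely with the Marchenko–Pastur law and $K=[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. Parametrize $\mathbb C\setminus K$ by $\zeta=1+\gamma+\sqrt\gamma(w+1/w)$ with $0<|w|<1$. The Marchenko–Pastur equation gives $1/m=-(1+\sqrt\gamma/w)$, so

$$
z=q+\gamma+\sqrt\gamma\,(w+q/w).
$$

Comparing the signs of $\operatorname{Im}z$ and $\operatorname{Im}\zeta$ identifies $D\setminus K$ with the annulus $\sqrt q<|w|<1$. The harmonic measure of its inner circle is $\log|w|/\log\sqrt q$. Evaluating at $\zeta=-\mu$ gives (8). ∎

### B.4 Proof of Proposition 3

Since $z(\zeta)=q\zeta+O(1)$ at infinity, expanding (9) in powers of $x$ leaves only finitely many terms. They are real by symmetry. In the notation of Lemma 6,

$$
\Pi f(\Pi G\Pi)\Pi=-\frac1{2\pi i}\oint u(\zeta)Q(z(\zeta))\,d\zeta .
$$

By (17) and Cauchy's formula, the polynomial $Pf$ of Lemma 7 equals $u$. That lemma proves the claim about the mean.

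Let $E_0=\overline D\cup\operatorname{supp}\nu$. By (4), $m$ has no zeros outside $E_0$, so $z$ is holomorphic there. We claim that $z$ also avoids $\operatorname{supp}\rho$ there.

Nonreal points outside $E_0$ have nonreal images. Near a real point outside $E_0$, the map $z$ preserves both half-planes, so its derivative is positive. Its local inverse extends $\omega$. Hence $m\circ\omega$ is analytic and real on an interval around the image point, which proves the claim.

For $x\in\operatorname{supp}\rho$, we may therefore replace the circle in (9) by a fixed cycle in $U\setminus E_0$ surrounding $E_0$. This gives $\sup_{\operatorname{supp}\rho}|f|\le C\sup_U|u|$.

Finally, put $\chi(x)=xf(x)^2$. Then

$$
\mathbb E\|\beta_W\|_\mu^2\le(\|G\|+\mu)\,y^\top\mathbb E[W^\top\chi(WGW^\top)W]\,y/n.
$$

Lemma 7 and Assumption A complete the proof. ∎

### B.5 Technical lemmas

Write $Q(z)=\Pi(\Pi G\Pi-z)^{-1}\Pi$. The first identity below is the limiting form of the equivalence in [1, 4]. Versions of the second appear in [5, 24]. We include a proof because we need two complex arguments.

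**Lemma 6** (Resolvent identities). *Let $z_1,z_2$ be nonreal, and put $\zeta_j=\omega(z_j)$, $r_j=(G-\zeta_j)^{-1}$ and $m_j=m(\zeta_j)$. For the limiting operators and any polynomial $B$ in $G$,*

$$
\overline{\operatorname{tr}}[BQ(z_1)]=\overline{\operatorname{tr}}[Br_1], \tag{17}
$$

$$
\overline{\operatorname{tr}}[BQ(z_1)BQ(z_2)]=\overline{\operatorname{tr}}[B^2r_1r_2]+\frac{1-q}{m_1m_2}\,\frac{\zeta_1-\zeta_2}{z_1-z_2}\,\overline{\operatorname{tr}}[Br_1r_2]^2. \tag{18}
$$

*When $z_1=z_2$, the difference quotient means $\omega'(z_1)$.*

*Proof.* By analytic continuation, it suffices to consider large arguments. Omitting the index, set

$$
r^\circ=r-m,\qquad\alpha=(\Pi/q-1)/m,\qquad S=\sum_{j\ge0}\alpha(r^\circ\alpha)^j.
$$

Both $r^\circ$ and $\alpha$ are centered. The series converges in norm because $\|r^\circ\alpha\|=O(1/|\zeta|)$.

Put $\tilde Q=r+rSr$. The identity $S=\alpha+\alpha r^\circ S$ gives $\Pi Sr/q=\alpha\tilde Q$. Multiplying on the left by $1-\Pi$ and by $\Pi$ shows that $\tilde Q=\Pi\tilde Q$ and $\Pi Sr=(z-\zeta)\tilde Q$. Since $(G-\zeta)\tilde Q=1+Sr$, we obtain $\Pi(G-z)\Pi\tilde Q=\Pi$. Hence $Q(z)=r+rSr$.

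Every term of $S$ is an alternating centered word that begins and ends with $\alpha$. By freeness, $S$ has zero trace against every function of $G$, which proves (17).

Next put $Y=Br_1r_2$. The left side of (18) equals $\overline{\operatorname{tr}}[B^2r_1r_2]+\overline{\operatorname{tr}}[YS_1YS_2]$. Split each $Y$ into its trace and its centered part. Every term containing a centered part is a cyclic rotation of an alternating centered word, and so has zero trace. Thus

$$
\overline{\operatorname{tr}}[YS_1YS_2]=\overline{\operatorname{tr}}[Y]^2\,\overline{\operatorname{tr}}[S_1S_2].
$$

To find the last factor, take $B=1$ and put $g=\overline{\operatorname{tr}}[r_1r_2]=(m_1-m_2)/(\zeta_1-\zeta_2)$. The resolvent identity, (17) and (3) give

$$
g+g^2\,\overline{\operatorname{tr}}[S_1S_2]=g\,\frac{\zeta_1-\zeta_2}{z_1-z_2},\qquad
z_1-z_2=(\zeta_1-\zeta_2)\Big(1-\frac{(1-q)g}{m_1m_2}\Big).
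$$

Solving for $\overline{\operatorname{tr}}[S_1S_2]$ proves (18). ∎

**Lemma 7** (Means of polynomial filters). *For every real polynomial $\chi$ there is a polynomial $P\chi$ such that Haar weights satisfy*
$$\|\mathbb E[W^\top\chi(WGW^\top)W]-(P\chi)(G)\|\to0.$$
*It is determined by $\int B\,P\chi\,d\nu=\overline{\operatorname{tr}}[B(G)\Pi\chi(\Pi G\Pi)\Pi]$ for all polynomials $B$. Moreover, $\sup_{\operatorname{supp}\nu}|P\chi|\le\sup_{\operatorname{supp}\rho}|\chi|$.*

*Proof.* By the orthogonal Weingarten formula [20], $\mathbb E[\Pi(G\Pi)^j]$ is a linear combination of $I,G,\dots,G^j$. Its normalized traces against these matrices converge by asymptotic freeness. The moment matrix of $\nu$ is invertible because $\nu$ has infinite support. The coefficients therefore converge, which proves the first two claims.

The defining identity extends to continuous $B$. For $B\ge0$, its right side has modulus at most $\sup_{\operatorname{supp}\rho}|\chi|\int B\,d\nu$. This proves the last claim. ∎

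*Remark.* Suppose that subsampling weights satisfy the equivalence of [1] between $Q(-\lambda)$ and $(G-\omega(-\lambda))^{-1}$, for all large $\lambda$ and all deterministic sequences of unit test vectors. Bounded convergence gives the same equivalence for $\mathbb EQ(-\lambda)$, now in operator norm. Vitali's theorem extends it to large complex arguments, and Cauchy's formula gives the conclusion of Lemma 7. This is the only property of the weights needed to bound $\mathrm{Err}_M(\Phi)$ in Sections B.1 and B.4.

The next lemma prevents a learner from gaining anything by using individual eigenvalues. Bounding diagonal overlaps by two resolvents is a standard device in quantum ergodicity; see [25].

**Lemma 8** (Diagonal overlaps). *In the notation of Section B.2,*

$$
\limsup_n\mathbb E\frac1n\sum_{x_i>0}\frac{B_{ii}^2}{x_i}\le\int_O\frac{b_\psi(x)^2}{x}\rho(dx).
$$

*Proof.* Let $0\le\chi\le1$ be continuous with compact support in $O$, and put $g(x)=\chi(x)/x$. Complete $(a_i)$ to an eigenbasis of $WGW^\top$. With $\theta_i=\eta/((x_i-x)^2+\eta^2)$, we have

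$$
I_\eta(x):=\overline{\operatorname{tr}}\big[(B\operatorname{Im}Q(x+i\eta))^2\big]=\frac1n\sum_{i,j}B_{ij}^2\theta_i\theta_j\ge\frac1n\sum_iB_{ii}^2\theta_i^2.
$$

The kernel $J_\eta(t)=2\eta^3/(\pi(t^2+\eta^2)^2)$ is an approximate identity, and

$$
\frac1n\sum_iB_{ii}^2\,(g*J_\eta)(x_i)\le\frac{2\eta}\pi\int g(x)I_\eta(x)\,dx. \tag{19}
$$

Take expectations and let $n\to\infty$ at fixed $\eta$. By freeness and polynomial approximation, $\mathbb EI_\eta$ converges to
$$\tfrac12\big(\overline{\operatorname{tr}}[BQBQ^*]-\operatorname{Re}\overline{\operatorname{tr}}[BQBQ]\big),$$
which is evaluated by (18).

Now let $\eta\downarrow0$. On $\operatorname{supp}\chi$, the resolvents $r_j$ and the numbers $1/m_j$ remain bounded. Also $\eta\,\omega'(x+i\eta)\to0$ uniformly, by continuity of $\omega$ and Cauchy's estimate. Hence only the term with $(\zeta_1-\zeta_2)/(z_1-z_2)=\operatorname{Im}\omega/\eta$ survives multiplication by $\eta$.

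By (11), the right side of (19) tends to $\int g\,b_\psi^2\,d\rho$. Since $g*J_\eta\to g$ uniformly and the $B_{ii}$ are bounded,

$$
\limsup_n\mathbb E\frac1n\sum_{x_i>0}\chi(x_i)\frac{B_{ii}^2}{x_i}\le\int_O\frac{b_\psi^2}{x}\,d\rho.
$$

For the remaining terms, Cauchy–Schwarz gives $B_{ii}^2/x_i\le\|G\psi(G)^2\|$. There are at most $\min(k,\operatorname{rank}G)$ positive eigenvalues. By (12) and Assumption A, the terms weighted by $1-\chi(x_i)$ contribute at most $C_\psi(\rho(O)-\int\chi\,d\rho)$ in the limit. Letting $\chi\uparrow1_O$ completes the proof. ∎

## C Proofs in Section 4

Both learners below are linear in $y$, so for the upper bounds we normalize $\|y\|^2=n$.

### C.1 Proof of Theorem 4

Put $k'=\lfloor k/2\rfloor$ and $L=\lfloor c_0\min(k,\log M)\rfloor$, where $c_0$ is a sufficiently small absolute constant. If $L=0$, the zero estimator proves the bound. We may thus assume that $k$ is large and $\mathrm{df}(\kappa)\le k'/4$.

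The rows $(x_i,\eta_i)$ of $(W\Phi,Wy)$ are independent centered Gaussian vectors. They satisfy $\mathbb Ex_ix_i^\top=\Sigma$, $\mathbb Ex_i\eta_i=b:=\Phi^\top y/n$ and $\mathbb E\eta_i^2=1$. We use $k'$ rows to build a preconditioner and another $k'$ rows to estimate a polynomial.

*Preconditioner.* From the first group, form $A=\sum_ix_ix_i^\top/k'+\kappa I$. With $\Gamma=\Sigma(\Sigma+\kappa I)^{-1}$,

$$
A':=(\Sigma+\kappa I)^{-1/2}A(\Sigma+\kappa I)^{-1/2}=X^\top X+I-\Gamma,
$$

where $X$ has $k'$ independent $N(0,\Gamma/k')$ rows.

The spectral subspace on which $\Gamma\ge1/2$ has dimension at most $2\operatorname{tr}\Gamma\le k'/2$. Let $s_0$ be the least singular value of $X$ on this subspace, with $s_0=1$ if the subspace is trivial. The Gaussian norm and pseudoinverse bounds in [22, Section 10] give

$$
\mathbb P(\|X\|>3/2+t)\le e^{-k't^2/2}\quad(t>0),\qquad \mathbb P(s_0^{-1}>Ct)\le t^{-k'/2}\quad(t\ge1).
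$$

Suppose $u^\top A'u=1$, and split $u=u_1+u_2$ along this subspace and its complement. Then $\|u_2\|^2\le2$ and $s_0\|u_1\|\le1+\sqrt2\|X\|$. Thus $N:=\|A'^{-1}\|\le2+(1+\sqrt2\|X\|)^2/s_0^2$. For an absolute constant $C_0\ge1$, it follows that

$$
(\mathbb EN^r)^{1/r}\le C_0\quad(1\le r\le k'/16),\qquad\mathbb P(\|A'\|>5)\le e^{-k'/8}. \tag{20}
$$

The spectrum of $H=A^{-1/2}(\Sigma+\mu I)A^{-1/2}$ lies in $[\mu/(\kappa\|A'\|),N]$.

*Polynomial.* Put $a=\mu/(5\kappa)$ and $R=8C_0$. With $T_L$ the Chebyshev polynomial, define

$$
F(x)=\epsilon_L\,T_L\Big(\frac{R+a-2x}{R-a}\Big),\qquad \epsilon_L=T_L\Big(\frac{R+a}{R-a}\Big)^{-1}\le2e^{-L\sqrt{a/R}},\qquad g(x)=\frac{1-F(x)}x.
$$

Then $g$ has degree $L-1$, and the absolute values of its coefficients sum to at most $C^L$. Moreover, $|F|\le1$ on $[0,a]$, $|F|\le\epsilon_L$ on $[a,R]$, and $|F(x)|\le\epsilon_L(8x/R)^L$ for $x>R$. By (20),

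$$
\mathbb E\|F(H)\|^2\le e^{-k'/8}+2\epsilon_L^2. \tag{21}
$$

*Complex weights.* We remove repeated indices with bounded complex multipliers, following an idea in [26]. Let $\xi_1,\dots,\xi_{k'}$ be independent, each with modulus $2$ and argument density $(1+\cos\theta)/(2\pi)$. Then $\mathbb E\xi_i=1$ and $\mathbb E\xi_i^j=0$ for $j\ge2$.

Independently, let $\Theta$ have modulus $6$ and argument density

$$
\frac1{2\pi}\Big(1+2\sum_{j=1}^L6^{-j}\frac{k'^j}{(k')_j}\cos j\theta\Big).
$$

This is nonnegative because $k'^j/(k')_j\le2^j$. It gives $\mathbb E\Theta^j=k'^j/(k')_j$ for $j\le L$.

Set $w_i=\Theta\xi_i/k'$. A product of $j\le L$ of these weights has mean $1/(k')_j$ if the indices are distinct, and mean zero otherwise. Using the second group of rows, output

$$
\beta_W=\operatorname{Re}\Big[A^{-1/2}g(H_w)A^{-1/2}\sum_iw_ix_i\eta_i\Big],\qquad H_w=A^{-1/2}\Big(\sum_iw_ix_ix_i^\top+\mu I\Big)A^{-1/2}.
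$$

*Bias and variance.* Expand the polynomial. Only terms with distinct indices survive in expectation, so independence gives
$$\mathbb E[\beta_W\mid A]=A^{-1/2}g(H)A^{-1/2}b.$$
Since $\hat\beta_\mu=A^{-1/2}H^{-1}A^{-1/2}b$, the conditional bias has $\mu$-norm at most $\|F(H)\|\,\|\hat\beta_\mu\|_\mu$. The squared bias is therefore bounded by (21).

Let $\tilde X$ be the analogue of $X$ for the second group. Because $|w_i|=12/k'$,

$$
\|\beta_W\|_\mu\le C^L(1+12N\|\tilde X\|^2)^{L-1}\,N\|\tilde X\|\Big(\frac1{k'}\sum_i\eta_i^2\Big)^{1/2}.
$$

Hölder's inequality, (20) and the tail bound for $\|\tilde X\|$ give $\mathbb E\|\beta_W\|_\mu^2\le C^L\le\sqrt M$ when $c_0$ is small. By (2),

$$
\mathrm{Err}_M(\Phi)\le e^{-k'/8}+8e^{-2L\sqrt{a/R}}+M^{-1/2}.
$$

Since $\mu\le\kappa$, this proves the theorem. ∎

### C.2 Proof of Theorem 5: upper bound

Suppose $k\mu\log M\to\infty$. Then also $\log M\to\infty$.

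A subsample of size $k$ can simulate $k$ draws with replacement: generate the equality pattern of $k$ uniform indices, and assign a new sampled row to each new index. We therefore work with independent uniform draws $(\phi,\eta)$ from the data.

Fix $\theta\in(0,1]$, and set

$$
a=\frac{\log M-5k\mu}{1+\theta},\qquad r=\lceil a/2\rceil,\qquad k'=k-r,\qquad \tau=\frac{1+\theta}2.
$$

Eventually $a\ge1$ and $k'\ge k/2$.

*The learner.* Draw $w=\tau+iV$, where $V$ is Cauchy with scale $\tau$. Starting from zero, apply the update

$$
\beta\leftarrow\frac{\beta+t\phi(\eta-\phi^\top\beta)}{1+t\mu} \tag{22}
$$

with a new draw at each step. First take $r$ steps with $t=1$, and call the result $\beta_0$. Then take $k'$ steps with $t=1/w$, obtaining $\beta_1,\dots,\beta_{k'}$.

Put $\chi(w)=e^{aw}|w|^2/(\tau a^2w^3)$. Laplace inversion gives

$$
\ell_j(s):=\mathbb E[\chi(w)(1-s/w)^j]=\sum_{l=0}^j\binom jl\frac{2(-as)^l}{(l+2)!}=\frac{L_j^{(2)}(as)}{L_j^{(2)}(0)},
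$$

where $L_j^{(2)}$ is a Laguerre polynomial. The classical bound [23] states that $|\ell_j(s)|\le e^{as/2}$ for $s\ge0$. The output is

$$
\beta_W=\operatorname{Re}\Big[\frac{\chi(w)}{k'Z}\sum_{j=0}^{k'-1}(1+\mu/w)^j\beta_j\Big],\qquad Z=\frac1{k'}\sum_{j=0}^{k'-1}\ell_j(-\mu).
$$

*Bias.* Given $w$, each update multiplies the mean error by $(I-t\Sigma)/(1+t\mu)$. Hence

$$
\hat\beta_\mu-\mathbb E\beta_W=\frac1{k'Z}\sum_{j<k'}\ell_j(\Sigma)\Big(\frac{I-\Sigma}{1+\mu}\Big)^r\hat\beta_\mu.
$$

On $[0,1]$ we have $|\ell_j(s)|(1-s)^r\le1$. The squared bias is therefore at most $Z^{-2}$.

*Variance.* Both step sizes satisfy $|t|\le2$, $2\operatorname{Re}t\ge(1+\theta)|t|^2$ and $|1+t\mu|\ge1$. Writing $d=\phi^\top\beta$, the result $\beta^+$ of (22) satisfies

$$
\begin{aligned}
\|\beta^+\|^2&\le\|\beta\|^2+2\operatorname{Re}[t(\eta-d)\bar d]+|t|^2|\eta-d|^2\\
&\le\|\beta\|^2-\theta|td|^2+6|td||\eta|+4\eta^2\\
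&\le\|\beta\|^2-\tfrac\theta2|td|^2+22\eta^2/\theta.
\end{aligned}
$$

Take expectations given $w$ and sum over the steps. This yields

$$
\mathbb E[\|\beta_j\|^2\mid w]\le22k/\theta,\qquad |w|^{-2}\sum_{j<k'}\mathbb E[\|\Sigma^{1/2}\beta_j\|^2\mid w]\le44k/\theta^2.
$$

Also $|\chi(w)|\le2e^{a\tau}/|w|$ and $|1+\mu/w|^j\le e^{2k\mu}$. By Jensen's inequality and the choice of $a$,

$$
\mathbb E\|\beta_W\|_\mu^2\le C\theta^{-2}Z^{-2}(1+k\mu)\,e^{(1+\theta)a+4k\mu}\le C\theta^{-2}Z^{-2}M.
$$

Thus $\mathrm{Err}_M(\Phi)\le C\theta^{-2}Z^{-2}$.

*Size of $Z$.* Summing over $j$ gives

$$
Z=\sum_{l\ge0}\binom{k'-1}l\frac{2(a\mu)^l}{(l+1)(l+2)!}.
$$

Keep only the term $l=\lfloor\sqrt{k'a\mu}\rfloor$. Here $l\to\infty$ and $l=o(k')$, so Stirling's formula gives

$$
\log Z\ge(2-o(1))\sqrt{k'a\mu}=(2-o(1))\sqrt{k\mu\log M/(1+\theta)}.
$$

Since $\theta$ is arbitrary, the upper bound follows. ∎

### C.3 Proof of Theorem 5: lower bound

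Consider a learner with worst-case error $\varepsilon^2\le1$. Take $p=1$ and $\phi_i=y_i\in\{0,1\}$, with $ns$ ones in uniformly random positions. Then $\hat\beta_\mu=s/(s+\mu)$, and (2) implies $\mathbb E(\bar\beta_M-\hat\beta_\mu)^2\le\varepsilon^2$.

*Reduction to a polynomial.* Let $J$ be the number of ones in the subsample. Given $J$, the law of the learner's input does not depend on $s$. Put $H(j)=\mathbb E[\beta_W\mid J=j]$. Then

$$
g(s):=\mathbb E\beta_W=\sum_{j=0}^k\binom kj\frac{(ns)_j(n-ns)_{k-j}}{(n)_k}H(j)
$$

is a polynomial of degree at most $k$. For $s\in\{0,1/n,\dots,1\}$, (2) gives

$$
|\Delta(s)|\le\varepsilon,\qquad \mathbb E|H(J)|\le1+\sqrt M\varepsilon\le2\sqrt M,\qquad\text{where }\Delta(s)=g(s)-\frac s{s+\mu}.
$$

Every binomial law with $k$ trials is a mixture of these hypergeometric laws. The bound on $\mathbb E|H(J)|$ thus holds for binomial $J$ as well.

For complex $s$, bound the falling factorials by powers of $n|s|+k$ and $n|1-s|+k$. Since $n\ge5k^2$, we obtain

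$$
|g(s)|\le2\sqrt M\Big(\frac{|s|+|1-s|+2k/n}{1-k/n}\Big)^k\le4\sqrt M\,(|s|+|1-s|)^k. \tag{23}
$$

Next let $\Delta_*=\sup_{[0,1]}|\Delta|$. The polynomial $(s+\mu)\Delta(s)$ has degree at most $k+1$ and is bounded by $2\Delta_*$ on $[0,1]$. Markov's polynomial inequality gives $|\Delta'|\le5(k+1)^2\Delta_*/\mu\le n\Delta_*$. Every point of $[0,1]$ is within $1/(2n)$ of the grid, so $\Delta_*\le2\varepsilon$.

*Three circles.* Substitute $s=(2-w-1/w)/4$. The unit circle maps onto $[0,1]$. On $|w|=e^{-t}$, we have $|s|+|1-s|=\cosh t$. The point $s=-\mu$ corresponds to $w_0=e^{-t_0}$, where $t_0=2\operatorname{arcsinh}\sqrt\mu\le2\sqrt\mu$.

The function

$$
\Psi(w)=\Delta(s)\,\frac{w-w_0}{1-w_0w}=(g(s)-1)\frac{w-w_0}{1-w_0w}+\frac{(1-w_0)^2w}{(1-w_0w)^2}
$$

is holomorphic for $0<|w|\le1$. It satisfies $|\Psi|\le2\varepsilon$ on the unit circle, and $\Psi(w_0)=1/(4(1+\mu))\ge1/8$.

Put $L=\log(36M)$ and $t=\sqrt{L/k}$. By (23), $|\Psi|\le6\sqrt M\,e^{kt^2/2}=e^L$ on $|w|=e^{-t}$. The ratio $\vartheta=t_0/t\le2\sqrt{k\mu/L}$ tends to zero. Hadamard's three-circles theorem gives

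$$
\tfrac18\le(2\varepsilon)^{1-\vartheta}e^{\vartheta L}\le(2\varepsilon)^{1-\vartheta}e^{2\sqrt{k\mu L}}.
$$

Consequently,

$$
\mathcal S\ge\tfrac14\exp\Big\{-\frac{4\sqrt{k\mu\log(36M)}+\log64}{1-\vartheta}\Big\}.
$$

This is bounded away from zero along any subsequence on which $k\mu\log M$ is bounded. When $k\mu\log M\to\infty$, it matches the upper bound. ∎
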